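\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\fh}{\widehat{f}_n}
\newcommand{\Mh}{\widehat{M}_n}
\newcommand{\Mb}{\overline{M}_n}

\begin{document}
\title{Density estimation for RWRE: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Havet, Lerasle and Moulines bounded the sup-norm risk of an estimator of the
density of a random environment, computed from one path of the walk. We give a
short, self-contained proof of their bounds, for a fixed order and for the
order selected by the Goldenshluger--Lepski rule. Restarting the branching
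process of left steps reduces the main estimate to a binomial tail bound, in
the recurrent and transient regimes alike. The proof also removes the
logarithmic factors from the bounds at a fixed order, and gives the adaptive
bound in expectation in the recurrent regime.
\end{abstract}
\maketitle

\section{Introduction}

A random walk in random environment (RWRE) on $\mathbb{Z}$ leaves a site $y$ to
the right with probability $\omega_y$ and to the left otherwise, where the
$\omega_y$ are drawn once, independently, from a law $\nu$. A statistician
watches the walk until it hits the site $n$, does not see the $\omega_y$, and
wants to estimate the density $f$ of $\nu$.

Inference from one path goes back to Adelman and Enriquez \cite{AE}. Comets et
al.\ \cite{CFLLM} treated parametric models through the branching process of
left steps of Kesten, Kozlov and Spitzer \cite{KKS}. Diel and Lerasle \cite{DL}
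used this process to estimate the beta-moments and the distribution function of
$\nu$, and Andreoletti and Diel \cite{AD} carried the method over to trees.
Havet, Lerasle and Moulines \cite{HLM} combined the moment estimators with the
beta-kernel approximation of \cite{Chen,Mna}. They obtained density estimators
$\fh^M$, indexed by an order $M$, and bounded their risk for fixed and for
data-driven $M$ \cite[Theorems 1 and 4]{HLM}.

The difficulty in these theorems is to bound from below the number $N_n^M$ of
sites from which the walk makes at least $M$ left steps. In \cite{HLM}, which
contains the only earlier proof we know, this step is imported from three
lemmas of \cite{DL}. The transient case goes through the invariant law of the
branching process and a deviation inequality for its occupation times. The
recurrent case has no invariant law and is handled by a separate analysis.

Our proof uses none of those lemmas and makes three simplifications. First, the
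branching process can only become smaller if it is restarted from zero, and
restarts on disjoint stretches of sites are independent. So $N_n^M$ dominates a
sum of binomial variables, whatever the regime. Nothing about the long-time
behaviour of the process is needed: no invariant law, no ergodicity and no
concentration inequality for Markov chains.

Second, the parameter of these binomials is bounded below by elementary means.
In the recurrent case the central limit theorem suffices. In the transient case
we need the lower half of Cram\'er's ruin estimate, and we derive it from one
identity between truncated means. Neither renewal theory nor Kesten's theorem
on the tails of perpetuities is used.

Third, the $M+1$ statistics that each site contributes to $\fh^M$ sum to at
most one. At a fixed order, a second moment therefore replaces the exponential
inequality and the union bound, and the logarithms disappear.

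The remaining ingredients are known: the martingale of \cite{DL}, the bias of a
beta kernel, and the comparison argument of Goldenshluger and Lepski \cite{GL}.
We include their short proofs. We quote only Solomon's criterion for the walk to
reach $n$ and textbook facts: the central limit theorem, Stirling's formula, and
the inequalities of Doob, Chernoff and Azuma--Hoeffding.

Section~\ref{sec:rwre} sets up the model and Section~\ref{sec:est} recalls the
estimator. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. The estimators and the selection rule are exactly
those of \cite{HLM}, where simulations can be found.

\section{Random walks in random environment (RWRE)}\label{sec:rwre}

Let $\omega=(\omega_y)_{y\in\mathbb{Z}}$ be i.i.d.\ with law $\nu$ on $(0,1)$.
Given $\omega$, attach to each site $y$ an infinite stack of instructions, all
independent, each reading ``right'' with probability $\omega_y$ and ``left''
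otherwise. The walk $(X_t)_{t\geqslant0}$ starts at $0$ and always follows the
first unused instruction at its current site. We write $\PP_\omega$ for the
\emph{quenched} law, given $\omega$, and $\PP$ for the \emph{annealed} law, under
which $\omega$ is random too. The expectations are $\EE_\omega$ and $\EE$.

Put $\rho_y=(1-\omega_y)/\omega_y$. We work under one of two assumptions.
\begin{itemize}
\item[\textbf{H1}] (recurrent case) $\EE[\log\rho_0]=0$ and
$0<\EE[\log^2\rho_0]<\infty$. In this case we set $\kappa=0$.
\item[\textbf{H2}] (transient case) $\EE[\log\rho_0]<0$, and some $\kappa>0$
satisfies $\EE[\rho_0^\kappa]=1$ and $\EE[\rho_0^\kappa\log^+\rho_0]<\infty$.
\end{itemize}
Each is implied by the assumption of the same name in \cite{HLM}. By
\cite{Sol}, $\limsup_t X_t=+\infty$ almost surely when
$\EE[\log\rho_0]\leqslant0$. Thus $T_n=\inf\{t:X_t=n\}$ is finite. The data are
$X_0,\dots,X_{T_n}$, with $n\geqslant2$.

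For $0\leqslant k\leqslant n$, let $Z_k$ be the number of left steps made from
the site $n-k$ before $T_n$. We recall the branching structure of \cite{KKS}.
For $1\leqslant k\leqslant n$ and $z\in\mathbb{Z}_+$, let $\Phi_k(z)$ be the
number of ``left'' instructions preceding the $(z+1)$-th ``right'' in the stack
at $n-k$. Before $T_n$ the walk leaves $n-k$ to the right exactly $Z_{k-1}+1$
times, and its last departure from this site is to the right. Hence
\begin{equation}\label{eq:rec}
Z_0=0,\qquad Z_k=\Phi_k(Z_{k-1}).
\end{equation}
Under $\PP$, \emph{the maps $\Phi_k$ are i.i.d.\ and non-decreasing}. In
particular $(Z_k)$ is a Markov chain with kernel
\begin{equation}\label{eq:K}
K(i,j)=\binom{i+j}{i}\int_0^1u^{i+1}(1-u)^j\,\nu(\mathrm{d}u).
\end{equation}

\section{Estimator construction}\label{sec:est}

From now on $\nu$ has a density $f$ in the H\"older class $\Sigma(\beta,L)$ on
$[0,1]$, with $0<\beta\leqslant2$ and $L\geqslant1$. For $\beta\leqslant1$ this
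means that $|f(x)-f(x')|\leqslant L|x-x'|^\beta$ for all $x,x'$. For $\beta>1$ it
means that $f$ is differentiable and
$|f'(x)-f'(x')|\leqslant L|x-x'|^{\beta-1}$.

For integers $M\geqslant1$, $0\leqslant a\leqslant M$ and $i,j\geqslant0$, set
\begin{gather*}
p_{a,M}=\binom Ma\int_0^1u^a(1-u)^{M-a}f(u)\,\mathrm{d}u,
\qquad N_n^a=\sum_{k=0}^{n-1}\ind{Z_k\geqslant a},\\
h_{a,M}(i,j)=\frac{\binom Ma\binom{i+j-M}{i-a}}{\binom{i+j}{i}}\,
\ind{i\geqslant a,\ j\geqslant M-a}.
\end{gather*}
For $x\in[0,1]$ and $a=\lfloor Mx\rfloor$, the beta-kernel approximation of $f$
and its estimator \cite[Eqs.\ (11) and (14)]{HLM} are
\[
f^M(x)=(M+1)\,p_{a,M},\qquad
\fh^M(x)=\frac{M+1}{N_n^a}\sum_{k=1}^nh_{a,M}(Z_{k-1},Z_k),
\]
with $0/0=0$. Vandermonde's identity gives
\begin{equation}\label{eq:vdm}
\sum_{a=0}^Mh_{a,M}(i,j)=\ind{i+j\geqslant M}\leqslant1.
\end{equation}
In particular $0\leqslant h_{a,M}(i,j)\leqslant\ind{i\geqslant a}$. So $\fh^M$,
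like $f^M$, takes its values in $[0,M+1]$, and
\begin{equation}\label{eq:triv}
\nrm{f^M-\fh^M}\leqslant M+1.
\end{equation}

\section{Main results}\label{sec:main}

The constant $C_\nu$ depends only on $\nu$ and may change from line to line.
Recall that $\kappa=0$ in the recurrent case.

\begin{theorem}\label{thm:fixed}
Let $f\in\Sigma(\beta,L)$ with $0<\beta\leqslant2$ and $L\geqslant1$, and assume
\textup{\textbf{H1}} or \textup{\textbf{H2}}. For all $n\geqslant2$ and
$M\geqslant1$,
\[
\EE\,\nrm{f-\fh^M}\leqslant7LM^{-\beta/2}+C_\nu\frac{M^{1+\kappa}}{\sqrt n}.
\]
\end{theorem}

This implies \cite[Theorem 1]{HLM}, where the last term carries an extra factor
$\log n$ under \textbf{H1} and $\sqrt{\log n}$ under \textbf{H2}. Balancing the
two terms gives the following rate.

\begin{corollary}
Under the same assumptions, the order
$M_n=\lfloor n^{1/(\beta+2+2\kappa)}\rfloor$ satisfies
\[
\EE\,\nrm{f-\fh^{M_n}}\leqslant C_\nu L\,n^{-\frac{\beta}{2(\beta+2+2\kappa)}}.
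\]
\end{corollary}

Since $\beta$ and $\kappa$ are unknown, the order is chosen in \cite{HLM} by the
Goldenshluger--Lepski method. For $M,M'$ ranging over $\{1,\dots,n-1\}$, let
\begin{gather*}
V_n(M)=\frac{M+1}{N_n^M}\sqrt{3n\log n},\qquad
C_n(M)=\max_{M'}\bigl\{\nrm{\fh^M-\fh^{M\vee M'}}-2V_n(M')\bigr\},\\
\Mh\in\operatorname*{argmin}_M\,\{C_n(M)+2V_n(M)\}.
\end{gather*}
Here $V_n(M)=\infty$ if $N_n^M=0$, and $\Mh$ is arbitrary in
$\{1,\dots,n-1\}$ if $N_n^1=0$. Put $B(M)=7LM^{-\beta/2}$. The next lemma is
deterministic. Its proof is the standard one, as in \cite[Lemma 3]{HLM}.

\begin{lemma}\label{lem:GL}
If $\nrm{f-\fh^M}\leqslant B(M)+V_n(M)$ for every $M<n$, then
$\nrm{f-\fh^{\Mh}}\leqslant5B(M)+5V_n(M)$ for every $M<n$.
\end{lemma}

\begin{proof}
We may assume $V_n(M)<\infty$, so that $C_n$ and $V_n(\Mh)$ are finite. In
$C_n(M)$ the terms with $M'\leqslant M$ are negative. Those with $M'>M$ are at
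most $B(M)+B(M')+V_n(M)-V_n(M')$. As $B$ decreases and $V_n$ is non-decreasing,
$C_n(M)\leqslant2B(M)$. The triangle inequality through $\fh^{M\vee\Mh}$ and the
minimality of $\Mh$ now give
\begin{align*}
\nrm{\fh^M-\fh^{\Mh}}&\leqslant C_n(M)+2V_n(\Mh)+C_n(\Mh)+2V_n(M)\\
&\leqslant2C_n(M)+4V_n(M)\leqslant4B(M)+4V_n(M).
\end{align*}
Add the assumed bound on $\nrm{f-\fh^M}$.
\end{proof}

\begin{theorem}\label{thm:adapt}
Under the assumptions of Theorem~\ref{thm:fixed}, let
$\varepsilon_n=(\log n/n)^{\frac{\beta}{2(\beta+2+2\kappa)}}$. For all
$n\geqslant2$,
\[
\PP\bigl(\nrm{f-\fh^{\Mh}}\leqslant C_\nu L\varepsilon_n\bigr)\geqslant1-\frac2{n^2}
\qquad\text{and}\qquad
\EE\,\nrm{f-\fh^{\Mh}}\leqslant C_\nu L\varepsilon_n.
\]
\end{theorem}

Under \textbf{H2} this gives \cite[Theorem 4(ii)]{HLM}, whose constant absorbs
$L$. Under \textbf{H1} it strengthens \cite[Theorem 4(i)]{HLM}, which has
$\log^2n$ in place of $\log n$ in the rate, holds with probability
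$1-C_\nu\log n/\sqrt n$, and does not bound the expectation.

\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We split the error as
\begin{equation}\label{eq:split}
\nrm{f-\fh^M}\leqslant\nrm{f-f^M}+\nrm{f^M-\fh^M}.
\end{equation}
Lemma~\ref{lem:bias} bounds the first term. Lemma~\ref{lem:mart} bounds the
second in terms of $N_n^M$, which is controlled by Lemmas~\ref{lem:cramer}
and~\ref{lem:occ}.

\begin{lemma}\label{lem:bias}
For every $M\geqslant1$, $\nrm{f-f^M}\leqslant7LM^{-\beta/2}$.
\end{lemma}

\begin{proof}
Let $a=\lfloor Mx\rfloor$. Then $f^M(x)=\EE f(U)$, where $U$ has the law
$\mathrm{Beta}(a+1,M-a+1)$. Its mean $(a+1)/(M+2)$ is within $2/(M+2)$ of $x$
and its variance is at most $1/(4M)$. As $(M+2)^2\geqslant8M$, we get
$\EE(U-x)^2\leqslant1/M$, hence $\EE|U-x|^\beta\leqslant M^{-\beta/2}$. This
settles the case $\beta\leqslant1$.

If $\beta>1$, then $|f'|\leqslant2$ at some point. Otherwise $f$ would lie above
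$2u$ or above $2(1-u)$ on $(0,1)$, and its integral would exceed $1$. So
$\nrm{f'}\leqslant L+2\leqslant3L$, and Taylor's formula gives
\[
|f^M(x)-f(x)|\leqslant3L\,|\EE U-x|+L\,\EE|U-x|^\beta\leqslant7LM^{-\beta/2}.
\qedhere
\]
\end{proof}

For the stochastic term, define
\[
D_{a,M}=\sum_{k=1}^n\bigl(h_{a,M}(Z_{k-1},Z_k)-p_{a,M}\ind{Z_{k-1}\geqslant a}\bigr),
\qquad\Delta_M=\max_{0\leqslant a\leqslant M}|D_{a,M}|.
\]
Suppose $N_n^M>0$. For $a=\lfloor Mx\rfloor$ we have $N_n^a\geqslant N_n^M$ and
$\fh^M(x)-f^M(x)=(M+1)D_{a,M}/N_n^a$. Therefore
\begin{equation}\label{eq:ratio}
\nrm{f^M-\fh^M}\leqslant(M+1)\,\Delta_M/N_n^M.
\end{equation}

\begin{lemma}\label{lem:mart}
For every $M\geqslant1$,
\[
\EE\Delta_M\leqslant\sqrt n\qquad\text{and}\qquad
\PP\bigl(\Delta_M>\sqrt{3n\log n}\bigr)\leqslant2(M+1)n^{-6}.
\]
\end{lemma}

\begin{proof}
For $i\geqslant a$, the negative binomial series gives
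\[
\sum_{j\geqslant M-a}\binom{i+j-M}{i-a}u^{i+1}(1-u)^j=u^a(1-u)^{M-a}.
\]
By \eqref{eq:K}, $\sum_jK(i,j)h_{a,M}(i,j)=p_{a,M}\ind{i\geqslant a}$. So
$D_{a,M}$ is a sum of martingale differences, as observed in \cite{DL}. By their
orthogonality and \eqref{eq:vdm},
\[
\EE\Delta_M^2\leqslant\sum_{a=0}^M\EE D_{a,M}^2
\leqslant\sum_{k=1}^n\EE\sum_{a=0}^Mh_{a,M}(Z_{k-1},Z_k)^2\leqslant n.
\]
The second claim is needed only for Theorem~\ref{thm:adapt}. Given the past,
each difference lies in an interval of length one. The Azuma--Hoeffding
inequality \cite[Theorem 6.7]{McD} then states that
$\PP(|D_{a,M}|>t)\leqslant2e^{-2t^2/n}$ for $t>0$. Sum over $a$.
\end{proof}

The next lemma serves in the transient case. It is a finite-horizon form of the
lower bound in Cram\'er's classical estimate \cite[Chapter XII]{Fel}. The idea of
comparing $Y$ with $AY$ is that of Goldie's implicit renewal theory \cite{Gol},
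but a lower bound requires no renewal theorem. A similar finite-horizon bound is
deduced in \cite[Lemma 2.2]{AD} from the tail theorem for perpetuities, and we
cut off the horizon in the same way.

\begin{lemma}\label{lem:cramer}
Let $A,A_1,A_2,\dots$ be i.i.d., positive and non-constant, with $\EE A=1$ and
$\EE[A\log^+A]<\infty$. Put $\theta=\EE\sqrt A<1$. There is $c>0$ such that, for
all $y\geqslant1$ and $\ell\geqslant1$,
\[
\PP\Bigl(\max_{1\leqslant j\leqslant\ell}A_1\cdots A_j>y\Bigr)
\geqslant\frac cy-\frac{\theta^\ell}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $Y=\sup_{j\geqslant0}A_1\cdots A_j\geqslant1$ and $G(u)=\PP(Y>u)$. The
products form a positive martingale of mean one, so $G(u)\leqslant1/u$ by Doob's
inequality. In particular $\EE\sqrt Y<\infty$. Splitting off the first factor
shows that $Y$ has the law of $1\vee(AY)$. The number $\delta=\EE(1-AY)^+$ is
positive, since otherwise $Y$ and $AY$ would have the same law and
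$\EE\sqrt Y=\theta\,\EE\sqrt Y$.

For $w\geqslant1$, the identity in law and then $\EE A=1$ give
\begin{align*}
\delta&=\EE[Y\wedge w]-\EE[(AY)\wedge w]\\
&=\EE\bigl[A\bigl(Y\wedge w-Y\wedge(w/A)\bigr)\bigr]
=\EE\Bigl[A\int_{w/A}^wG(u)\,\mathrm{d}u\Bigr].
\end{align*}
Fix $t>1$ with $\EE[A\log A\,\ind{A>t}]\leqslant\delta/2$ and take $w=ty$. The
last integral is non-positive if $A\leqslant1$, at most $tyG(y)$ if
$1<A\leqslant t$, and at most $\log A$ if $A>t$. Hence
$\delta\leqslant tyG(y)+\delta/2$, that is, $G(y)\geqslant\delta/(2ty)$. Finally,
$\PP(A_1\cdots A_j>y)\leqslant\theta^j$ by Markov's inequality. Subtract these
probabilities for $j>\ell$.
\end{proof}

We come to the main step. Let $\Mb=n^8$ under \textbf{H1} and
$\Mb=n^{1/(2\kappa)}$ under \textbf{H2}. In both cases $M\leqslant\Mb$ implies
$M^\kappa\leqslant\sqrt n$.

\begin{lemma}\label{lem:occ}
There are $c_\nu>0$ and $n_\nu\geqslant3$ such that, for $n\geqslant n_\nu$ and
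$1\leqslant M\leqslant\Mb$,
\[
\PP\bigl(N_n^M<c_\nu nM^{-\kappa}\bigr)\leqslant n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil n^{1/4}\rceil$ and $q=\PP(Z_\ell\geqslant M)$. Throughout, $n$
exceeds a threshold that depends only on $\nu$.

\emph{Step 1: restarting.} For $\ell\leqslant k<n$, by \eqref{eq:rec} and
monotonicity,
\[
Z_k\geqslant Z_k':=\Phi_k\circ\dots\circ\Phi_{k-\ell+1}(0).
\]
Each $Z_k'$ has the law of $Z_\ell$. Indices in one residue class modulo $\ell$
involve disjoint sets of maps, so they give independent variables. Each class
contains at least $m=\lfloor n/\ell\rfloor-1\geqslant n/(2\ell)$ indices. Thus
$N_n^M$ is at least a sum of $\ell$ variables, each with law
$\mathrm{Bin}(m,q)$. Chernoff's inequality
$\PP(\mathrm{Bin}(m,q)<mq/2)\leqslant e^{-mq/8}$ and a union bound over the
classes give
\begin{equation}\label{eq:chernoff}
\PP(N_n^M<nq/4)\leqslant\ell\,e^{-nq/(16\ell)}.
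\end{equation}

\emph{Step 2: a lower bound on $q$.} It is classical that, under $\PP_\omega$,
$Z_k$ is geometric on $\mathbb{Z}_+$ with mean $R_k$, where $R_0=0$ and
$R_k=\rho_{n-k}(1+R_{k-1})$. Indeed, write $\rho=\rho_{n-k}$ and let
$0\leqslant t<1$. Then $\EE_\omega(1-t)^{\Phi_k(z)}=(1+\rho t)^{-z-1}$, so by
induction
\[
\EE_\omega(1-t)^{Z_k}
=\frac1{1+\rho t}\Bigl(1+R_{k-1}\frac{\rho t}{1+\rho t}\Bigr)^{-1}
=\frac1{1+R_kt}.
\]
Hence $\PP_\omega(Z_\ell\geqslant M)=(1+1/R_\ell)^{-M}\geqslant e^{-1}$ whenever
$R_\ell\geqslant M$. As $R_\ell$ has the law of
$\sum_{j=1}^\ell\rho_1\cdots\rho_j$,
\[
q\geqslant e^{-1}\,\PP\Bigl(\max_{1\leqslant j\leqslant\ell}\rho_1\cdots\rho_j\geqslant M\Bigr).
\]
Under \textbf{H1}, the last probability is at least
$\PP(\sum_{j=1}^\ell\log\rho_j\geqslant8\log n)$. This tends to $1/2$ by the
central limit theorem, because $\log n=o(\sqrt\ell)$. Under \textbf{H2}, apply
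Lemma~\ref{lem:cramer} with $A_j=\rho_j^\kappa$ and
$y=M^\kappa\leqslant\sqrt n$, and note that $\theta^\ell=o(n^{-1/2})$.

In both cases there is $c_\nu>0$ such that
$q\geqslant4c_\nu M^{-\kappa}\geqslant4c_\nu n^{-1/2}$ for all $M\leqslant\Mb$.
The right-hand side of \eqref{eq:chernoff} is then at most
$\ell\,e^{-c_\nu\sqrt n/(4\ell)}$, which is below $n^{-2}$ for large $n$.
\end{proof}

\subsubsection*{Conclusion of the proof of Theorem~\ref{thm:fixed}}
By \eqref{eq:split} and Lemma~\ref{lem:bias}, we must show that
\begin{equation}\label{eq:goal}
\EE\,\nrm{f^M-\fh^M}\leqslant C_\nu M^{1+\kappa}/\sqrt n.
\end{equation}
If $n<n_\nu$ or $M^\kappa>\sqrt n$, this follows from \eqref{eq:triv}. If
$n\geqslant n_\nu$ and $M\leqslant\Mb$, use \eqref{eq:ratio} on
$\{N_n^M\geqslant c_\nu nM^{-\kappa}\}$ and \eqref{eq:triv} on the complement.
Lemmas~\ref{lem:mart} and~\ref{lem:occ} give
\[
\EE\,\nrm{f^M-\fh^M}\leqslant(M+1)\Bigl(\frac{M^\kappa}{c_\nu\sqrt n}+\frac1{n^2}\Bigr),
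\]
and \eqref{eq:goal} follows. The only case left, $M>n^8$ under \textbf{H1}, is
settled in Section~\ref{sec:large}.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

By Lemma~\ref{lem:bias} and \eqref{eq:triv}, we always have
\begin{equation}\label{eq:always}
\nrm{f-\fh^{\Mh}}\leqslant7L+n\leqslant8Ln.
\end{equation}
As $\varepsilon_n\geqslant1/n$, this proves the theorem for $n<n_\nu$. Let
$n\geqslant n_\nu$ and
$M_*=\lfloor(n/\log n)^{1/(\beta+2+2\kappa)}\rfloor$, so that
$1\leqslant M_*\leqslant\min(n-1,\Mb)$. By Lemmas~\ref{lem:mart}
and~\ref{lem:occ}, outside an event of probability at most
$2n^{-4}+n^{-2}\leqslant2n^{-2}$,
\[
\max_{M<n}\Delta_M\leqslant\sqrt{3n\log n}\qquad\text{and}\qquad
N_n^{M_*}\geqslant c_\nu nM_*^{-\kappa}.
\]
The first inequality, with \eqref{eq:ratio} and Lemma~\ref{lem:bias}, yields the
hypothesis of Lemma~\ref{lem:GL}. The second bounds $V_n(M_*)$. Hence
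\[
\nrm{f-\fh^{\Mh}}\leqslant35LM_*^{-\beta/2}
+\frac{10}{c_\nu}M_*^{1+\kappa}\sqrt{\frac{3\log n}{n}}
\leqslant C_\nu L\varepsilon_n.
\]
By \eqref{eq:always}, the exceptional event adds at most
$16L/n\leqslant16L\varepsilon_n$ to the expectation.\qed

\subsection{Very large orders in the recurrent case}\label{sec:large}

It remains to prove \eqref{eq:goal} for $M>n^8$. These orders are not used in
the corollary or in Theorem~\ref{thm:adapt}, and the recurrent argument of
\cite{HLM} is written only for $M\leqslant n$. We treat them so that one constant
in Theorem~\ref{thm:fixed} serves for every $M$. We claim that
\begin{equation}\label{eq:flat}
\sum_jK(i,j)\max_ah_{a,M}(i,j)\leqslant C_\nu n^{-2}\qquad\text{for all }i\geqslant0.
\end{equation}
Since $\nrm{\fh^M}\leqslant(M+1)\sum_k\max_ah_{a,M}(Z_{k-1},Z_k)$, the claim gives
$\EE\,\nrm{\fh^M}\leqslant C_\nu M/n$. Together with
$\nrm{f^M}\leqslant\nrm f<\infty$, this implies \eqref{eq:goal}.

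Fix $i$. By \eqref{eq:vdm}, only the $j$ with $s=i+j\geqslant M$ count in
\eqref{eq:flat}. For these, put $r=s-M$ and $u=i/s$. Bounding $f$ by $\nrm f$ in
\eqref{eq:K} gives
\[
K(i,j)\leqslant\nrm f\,|I_s|,\qquad
I_s=\Bigl(\frac{i+1}{s+2},\frac{i+1}{s+1}\Bigr]\subset(0,1].
\]
The intervals $I_s$ are disjoint. Each has length at most $1/M$ and lies within
$1/M$ of $u$. So the $j$ with $r<n^6$ have total mass at most $\nrm f\,n^{-2}$,
and those with $\min(u,1-u)<n^{-2}$ have total mass at most $4\nrm f\,n^{-2}$.
For all these we use $h_{a,M}\leqslant1$.

For the other $j$, the number $v=u(1-u)$ satisfies $Mv,\,rv\geqslant n^4/2$. Let
$b_m$ be the mass function of $\mathrm{Bin}(m,u)$. By Stirling's formula, when
$mv\geqslant1$ the maximum of $b_m$ lies between two absolute positive multiples
of $(mv)^{-1/2}$. The maximum of $b_s$ is attained at $i=su$. So, with an
absolute constant $C$,
\[
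h_{a,M}(i,j)=\frac{b_M(a)\,b_r(i-a)}{b_s(i)}
\leqslant C\sqrt{\frac{s}{Mrv}}=C\sqrt{\frac1{Mv}+\frac1{rv}}\leqslant\frac{2C}{n^2}.
\]
This proves \eqref{eq:flat}.\qed

\end{document}
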